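# Minimax Regret for Bandits with Knapsacks without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with knapsacks with $K$ arms, $d$ resources, budget $B$ and linear programming value $V$. The known upper and lower bounds on the worst-case regret differ by logarithmic factors in $d$ and in the time horizon. We show that the minimax regret is

$$\Theta\Big(\min\Big\{V,\ \sqrt{KV}+V\sqrt{(K+\log d)/B}\Big\}\Big)$$

whenever $B\ge KJ^2$, where $J=\log^*(1+\min\{K,d\})$ is an iterated logarithm. For smaller budgets, our bounds match within a factor $O(J)$. Thus the horizon plays no role, and the arms and resources contribute $K+\log d$ rather than $K\log d$. The upper bound is attained by an efficient algorithm that does not know $V$. The lower bound holds against the best policy that knows the distributions. As an application, dynamic pricing of $B$ items has regret $O(B^{2/3})$ for any number of buyers.

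## 1 Introduction and Motivation

In pricing, advertising and procurement, each action of a learner uses up stock or money. Bandits with knapsacks (BwK), introduced by Badanidiyuru et al. [2018], is the standard model of such problems. Pulling an arm yields a random reward and consumes random amounts of several resources. The process ends when one resource runs out.

For horizon $T$ and optimal reward $\mathrm{OPT}$, Badanidiyuru et al. proved the regret bound

$$O\Big(\sqrt{\log(dT)}\,\big(\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}\big)+K\log(dT)\log T\Big).\tag{1}$$

Their lower bound is of order $\min\{\mathrm{OPT},\ \sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}\}$, which involves neither $T$ nor $d$.

This gap leaves two questions. The first is whether a long horizon makes learning harder. A seller may have few items and very many visitors, and (1) becomes vacuous as $T$ grows with $B$ fixed. The second is how much each additional resource costs. Bound (1) needs a budget of at least $K\log d$, while the lower bound allows a budget of order $K$ to be enough. We answer both questions.

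### 1.1 Our Contributions

We propose an algorithm, Fair-INF, whose regret bound is independent of the horizon (Theorem 1). It combines resource prices, an adversarial bandit algorithm and optimistic reward estimates. A warm-up finds the scale on which each arm should be pulled.

We also prove a lower bound with a new term $V\sqrt{(\log d)/B}$ (Theorem 2). The two theorems determine the minimax regret up to absolute constants, except in the range $K<B<KJ^2$. In that range a factor of at most $O(J)$ remains. Note that $J\le4$ whenever $\min\{K,d\}\le10^{10^6}$.

### 1.2 Literature Review and Distinctions

Agrawal and Devanur [2014] obtain the leading terms of (1) with an optimistic linear program (LP). Like Badanidiyuru et al., they use a confidence interval for every pair of arm and resource, which produces the product $K\log(dT)$.

Immorlica et al. [2022] let an adversarial bandit algorithm play against exponential weights on the resources; see also Kesselheim and Singla [2020]. We use this architecture, in which the regrets of the two players add. The resulting bound of Immorlica et al. is $\tilde O((T/B)\sqrt{KT})$, which is near-optimal only for budgets proportional to $T$. Our main task is to make the architecture work when arms have arbitrary, unknown scales.

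Audibert and Bubeck [2010] removed the logarithm for ordinary bandits with the algorithms MOSS and INF. Ferreira et al. [2018] and Shimizu et al. [2024] combine MOSS-type confidence widths with an inventory LP. They obtain Bayesian bounds that contain $\sqrt{\log K}$ and are polynomial in the horizon. We use a width of this type, measured in collected reward instead of time.

We also use implicit exploration [Neu, 2015] and the idea of freezing bad arms in small-loss bounds [Allenberg et al., 2006]. Bubeck and Sellke [2020] use the Tsallis entropy for Bayesian small-loss bounds. Our warm-up is analyzed through proportional fairness [Kelly et al., 1998].

Instance-dependent bounds [Sankararaman and Slivkins, 2021] and satisficing benchmarks [Feng et al., 2026] address different questions from the worst case studied here.

## 2 Problem Setting

### 2.1 Resource Consumption Process

There are $K\ge2$ arms and $d\ge1$ resources, each with budget $B\ge1$. At step $t$, the learner pulls an arm $A_t$. It observes a reward $X_t\in[0,1]$ and a consumption vector $C_t\in[0,1]^d$. The pair $(X_t,C_t)$ is a fresh draw from an unknown distribution attached to the arm, and its coordinates may be correlated. Arm $a$ has mean reward $r_a$ and mean consumption $c_a\neq0$.

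Let $\tau$ be the first step at which the total consumption of some resource exceeds $B$. The learner earns $\mathrm{REW}=\sum_{t<\tau}X_t$. The LP value is

$$V=\max\Big\{\sum_a x_ar_a:\ x\ge0,\ \ \sum_a x_ac_{a,j}\le B\text{ for all }j\Big\}.$$

**Remark 1.** As usual, a horizon $T\ge B$ is modeled by a resource of which every pull consumes $B/T$. Unequal budgets are rescaled to the smallest one. We do not require a horizon to be present.

**Example 1 (Dynamic pricing with limited supply).** A seller has $B$ items and meets $T\ge B$ buyers with i.i.d. values in $[0,1]$. The arms are posted prices, and the two resources are stock and time.

### 2.2 Proposed Algorithm

Logarithms are natural. For $x>1$, $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. Set

$$\kappa=\sqrt{\log(2d)/B},\qquad \eta=1/\sqrt B,\qquad \gamma=1/\sqrt{KB},\qquad J=\log^*(1+\min\{K,d\}).$$

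The algorithm maintains a probability vector of prices

$$\lambda_{t,j}\propto(1+\kappa)^{\sum_{s<t}C_{s,j}},$$

which is never reset. The *charge* of pull $t$ is $y_t=\langle\lambda_t,C_t\rangle\in[0,1]$.

The algorithm runs in phases, each with a guess $b$ of the cost per unit reward. Let $q_{t,a}$ be the probability of pulling $a$ at step $t$, given the past. The *exposure* $n_{t,a}$ is the sum of $q_{s,a}$ over the steps $s<t$ of the current phase. Let $R_{t,a}$ be the reward obtained from $a$ in those steps.

> **Algorithm 1: Fair-INF.** For $b=1,2,4,\dots$, set $M=B/(Kb)$ and run the following phase. Everything stops at time $\tau$.
>
> **Warm-up.** Run rounds $i=1,\dots,J$. In round $i$, an arm is *open* until its charges in that round total at least $b_i=2^{i-J}b$. The round ends when no arm is open. Let $m_{i,a}$ be the exposure of $a$ at that moment.
>
> - In round 1, always pull the lowest-numbered open arm.
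> - In round $i\ge2$, pull an open arm $a$ with probability proportional to $m_{i-1,a}$.
>
> **Main run.** Number its steps $t=1,2,\dots$, and set $\hat L_{0,a}=0$.
>
> 1. Compute the optimistic rewards $u_{t,a}=\big(R_{t,a}+(M(1+R_{t,a}))^{1/4}\big)/n_{t,a}$.
> 2. Set $D_{t,a}=\eta\hat L_{t-1,a}+\xi_t$ and $p_{t,a}=D_{t,a}^{-2}$, where $\xi_t$ is the unique number with all $D_{t,a}>0$ and $\sum_ap_{t,a}=1$.
> 3. Call $a$ *active* if $\hat L_{t-1,a}\le3B$. Pull an active arm $a$ with probability $q_{t,a}=p_{t,a}/(u_{t,a}Z_t)$, where $Z_t$ is the normalizer.
> 4. Set $\hat\ell_{t,a}=\mathbf 1\{A_t=a\}\,y_t/(p_{t,a}+\gamma)$ and $\hat L_t=\hat L_{t-1}+\hat\ell_t$.
> 5. Let $S_t$ and $G_t$ be the total charge and reward of this main run so far. End the phase if $S_t>bG_t+\alpha\sqrt{KBb}$.

Here $\alpha$ is an absolute constant fixed in Appendix B. If $B<4K$, the algorithm may act arbitrarily. Each step needs $O(K+d)$ operations and a one-dimensional root search.

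## 3 Regret Analysis

**Definition 1.** Let $\mathrm{OPT}$ be the supremum of $\mathbb E[\mathrm{REW}]$ over policies that know the distributions. The regret of an algorithm is $\mathrm{OPT}-\mathbb E[\mathrm{REW}]$.

We write $\lesssim$ for inequality up to an absolute constant, and put

$$\mathcal R=\min\Big\{V,\ \sqrt{KV}+V\sqrt{\frac{K+\log d}{B}}\Big\}.$$

**Theorem 1.** *On every instance, Fair-INF satisfies*

$$\max\{\mathrm{OPT},V\}-\mathbb E[\mathrm{REW}]\ \lesssim\ \big(1+J\sqrt{K/B}\big)\,\mathcal R.$$

**Key Points in the Proof of Theorem 1.** The main run measures time in optimistic reward. On this clock the arms differ only in their charges, which total at most $B+1$. A small-loss analysis therefore gives regret $O(\sqrt{KB})$, however many pulls are made.

The difficulty is that optimistic reward is partly fictitious. An arm that pays nothing is credited with some reward each time its exposure doubles, and it may double $\log T$ times. The warm-up leaves only $O(\log(1+2M))$ doublings per arm on average. The formal proof is in Appendices A and B.

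**Theorem 2.** *Fix $K\ge2$, $d\ge1$, $B\ge1$ and $V>0$. Every algorithm has regret $\gtrsim\mathcal R$ on some instance whose LP value is at most $V$.*

**Key Points in the Proof of Theorem 2.** A gap between the LP and all policies would not prove the $\log d$ term, because $\mathrm{OPT}$ is also subject to random consumption. We hide one bottleneck among $d$ resources. Its excess consumption is large enough to determine the stopping time, but too small to be detected during a constant fraction of the process. The formal proof is in Appendix C.

We always have $\mathrm{OPT}\le2V$ by (2) below, and $\mathcal R=V$ when $B\le K$. This gives the following.

**Corollary 1.** *The minimax regret over instances with LP value at most $V$ is $\Theta(\mathcal R)$ if $B\ge KJ^2$ or $B\le K$. In the remaining range it lies between $\Omega(\mathcal R)$ and $O(J\mathcal R)$.*

**Corollary 2.** *In Example 1, there is an algorithm with regret $O(B^{2/3})$, uniformly in $T$, against the best informed policy using arbitrary prices.*

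Babaioff et al. [2015] proved an upper bound $O((B\log T)^{2/3})$ against the best fixed price and a worst-case lower bound $\Omega(B^{2/3})$. Badanidiyuru et al. [2018] handled the dynamic benchmark, also with logarithmic factors. Corollary 2 removes these factors.

### 3.1 Proof Sketch of Theorem 1

Let $\rho=B/V$. The prices ensure that the total charge at time $\tau$ is at least $B-O(\sqrt{B\log(2d)})$. It is therefore enough to show that each unit of reward is charged about $\rho$.

Let $U_t=\sum_{s\le t}\sum_aq_{s,a}u_{s,a}$ be the optimistic reward of a main run. We decompose

$$S_t-\rho G_t=\underbrace{S_t-\rho U_t}_{\text{excess charge}}+\rho\,\underbrace{(U_t-G_t)}_{\text{fictitious reward}}.$$

For $b\ge\rho$, Lemmas 5 and 7 bound the excess charge by $O(\sqrt{KBb})$. Lemmas 4 and 6 bound the fictitious reward by $O(\sqrt{KV})$. Such a phase is therefore unlikely to be ended by Step 5. For $b<\rho$, Step 5 itself bounds $S_t-\rho G_t$. The contributions of the phases form a geometric series.

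## 4 Conclusion

We determined the worst-case regret of BwK up to constants for all budgets outside the range $K<B<KJ^2$. The rate does not depend on the horizon, and arms and resources enter it additively.

Two questions remain. We do not know whether the iterated logarithm is needed in the remaining range, where it comes from the last pull of each arm in each warm-up round. Our guarantees also concern expectations only, so the optimal dependence on a confidence level is open.

## A Lemmas for Theorem 1

**Conditions used in this section.** We assume $B\ge4K$ and $V\ge K$. We write $\rho=B/V$ and $\ell_{t,a}=\langle\lambda_t,c_a\rangle$. Statements about a phase are conditional on the history at its start. We let $\bar n_a$ be the exposure at the end of the phase. If the process stops during the warm-up, the main run is empty and its sums are zero.

### A.1 Basic Lemmas

Under any policy, each resource has consumption at most $B+1$ at time $\tau$. Hence the expected pull counts are feasible for the LP with budget $B+1$. The same holds for the expected exposures of a phase. In particular $\mathbb E\tau<\infty$, and for every $B\ge1$,

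$$\mathrm{OPT}\le(1+1/B)V,\qquad \mathbb E\sum_a\bar n_ac_{a,j}\le B+1,\qquad \mathbb E\sum_a\bar n_ar_a\le2V.\tag{2}$$

**Lemma 1.** *Let $Y_t\in[0,1]$ be adapted to $(\mathcal F_t)$. Put $Q_t=\sum_{s\le t}Y_s$ and $H_t=\sum_{s\le t}\mathbb E[Y_s\mid\mathcal F_{s-1}]$. For $x,h>0$:*

1. $\Pr(\exists t:H_t\le x,\ Q_t\ge h)\le x/h$.
2. $\Pr(\exists t:(1-\theta/2)H_t-Q_t\ge h)\le e^{-\theta h}$ *for $\theta>0$.*
3. $\Pr(\exists t:H_t\le x,\ H_t-Q_t\ge h)\le e^{-h^2/(2x)}$.
4. $\Pr(\exists t:H_t\le x,\ Q_t-H_t\ge h)\le e^{\theta^2x-\theta h}$ *for $0<\theta\le1$.*
5. $\mathbb E\sup_t|Q_t-H_t|\le2\sqrt{\mathbb EH_\infty}$, *and* $\mathbb E\sup_{t:H_t\le x}|Q_t-H_t|\le2\sqrt x$.

*Proof.* Since $H_t$ is predictable, the variables $Y_t\mathbf 1\{H_t\le x\}$ have total conditional mean at most $x$. Items 1 and 5 follow from Markov's inequality and Doob's $L^2$ inequality.

The process $\exp((\theta-\theta^2/2)H_t-\theta Q_t)$ is a supermartingale. So is $\exp(\theta Q_t-(\theta+\theta^2)H_t)$ for $\theta\le1$. Ville's inequality gives items 2 and 4. Item 3 is item 2 with $\theta=h/x$ and threshold $h/2$. ∎

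**Lemma 2.** *The total charge over all phases satisfies*

$$B-\tfrac32\sqrt{B\log(2d)}\ \le\ \sum_{t\le\tau}y_t\ \le\ B+1.$$

*Proof.* Let $\Psi_t=\sum_j(1+\kappa)^{\sum_{s\le t}C_{s,j}}$. Convexity gives

$$(1+\kappa)^{y_t}\le\Psi_t/\Psi_{t-1}\le1+\kappa y_t\le e^{\kappa y_t}.$$

Also $\Psi_0=d$ and $(1+\kappa)^B\le\Psi_\tau\le d(1+\kappa)^{B+1}$. The upper bound follows. For the lower bound, $\log(1+\kappa)\ge\kappa-\kappa^2/2$ yields $\sum_ty_t\ge B-\kappa B/2-(\log d)/\kappa$. ∎

The next lemma gives a proportionally fair vector of pull counts. It is used only in the analysis.

**Lemma 3.** *There is a deterministic $z\in(0,\infty)^K$ such that, at every step and in every phase,*

$$\sum_az_a\ell_{t,a}\le K,\qquad \frac1K\sum_az_a\|c_a\|_\infty\le\min\{K,d\},\qquad \mathbb E\sum_a\frac{\bar n_a}{z_a}\le B+1.$$

*Proof.* Let the probability vector $\mu$ maximize $\sum_a\log\langle\mu,c_a\rangle$, and set $z_a=1/\langle\mu,c_a\rangle$. The derivative toward the $j$-th vertex is nonpositive, so $\sum_az_ac_{a,j}\le K$ for every $j$. This gives the first two claims. The third follows by averaging the middle inequality of (2) with weights $\mu_j$. ∎

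### A.2 Analysis of the Warm-up

Let $\Gamma_i=\frac1K\sum_a\log(\bar n_a/m_{i,a})\ge0$ if round $i$ is completed, and $\Gamma_i=0$ otherwise.

**Lemma 4.** *If $M\ge1$, then $\mathbb E\Gamma_J\le12\log(1+2M)$.*

*Proof.* Put $\Lambda=\log(1+2M)\ge1$. Let $H_{i,a}$ be the sum of $q_{t,a}\ell_{t,a}$ over round $i$. When that round is completed,

$$\log\frac{\bar n_a}{m_{i,a}}=\log\frac{\bar n_a}{b_iz_a}+\log\frac{b_i}{H_{i,a}}+\log\frac{z_aH_{i,a}}{m_{i,a}}.\tag{3}$$

We bound the contribution of each term to $\mathbb E\Gamma_i$.

*First term.* Let $W=\sum_a\bar n_a/(Kbz_a)$, so that $\mathbb EW\le2M$ by Lemma 3. The average over arms is at most $\log(1+W)+J-i$. By Jensen's inequality, the contribution is at most $\Lambda+J-i$.

*Second term.* Apply Lemma 1(1) to the charges of arm $a$ in round $i$. The round is completed with $H_{i,a}\le b_ie^{-h}$ with probability at most $e^{-h}$. Integrating over $h\ge0$ bounds the contribution by $1$.

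*Third term.* For $i=1$, we have $H_{1,a}\le m_{1,a}\|c_a\|_\infty$. By Lemma 3 and concavity, the average is at most $\log\min\{K,d\}$.

For $i\ge2$, introduce a clock that starts at $0$ and advances by $1/\sum_{a\text{ open}}m_{i-1,a}$ at each step of the round. Let $\ell_a(s)$ equal $\ell_{t,a}$ during the clock interval of step $t$. Let $s_a$ be the clock value when $a$ closes. Then

$$m_{i,a}=m_{i-1,a}(1+s_a),\qquad H_{i,a}=m_{i-1,a}\int_0^{s_a}\ell_a(s)\,ds.$$

The function $\varphi(s)=(1+s)^{-1}(1+\log(1+s))^{-2}$ is decreasing and has integral $1$ on $[0,\infty)$. With $k_a=\log(1+s_a)$, Lemma 3 gives

$$\sum_a\frac{z_aH_{i,a}}{m_{i,a}(1+k_a)^2}=\sum_a\varphi(s_a)\int_0^{s_a}z_a\ell_a(s)\,ds\le\int_0^{\max_as_a}\varphi(s)\sum_az_a\ell_a(s)\,ds\le K.$$

Moreover, $\frac1K\sum_ak_a\le\Gamma_{i-1}$, since $k_a=\log(m_{i,a}/m_{i-1,a})$. Using concavity twice, the average of the third term of (3) is at most $2\log(1+\Gamma_{i-1})$.

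*Recursion.* Set $g_i=1+\mathbb E\Gamma_i$ and $w_i=\Lambda+J-i\ge1$. We have shown that

$$g_1\le2+w_1+\log\min\{K,d\},\qquad g_i\le2+w_i+2\log g_{i-1}\quad(i\ge2).$$

Let $x_0=1+\min\{K,d\}$ and $x_i=\max\{1,\log x_{i-1}\}$. We claim that $g_i\le12w_ix_i$. This is clear for $i=1$. For $i\ge2$, induction gives

$$g_i\le2+w_i+2\log(12(w_i+1))+2x_i\le10w_i+2x_i\le12w_ix_i.$$

Finally, $x_J=1$ and $w_J=\Lambda$. ∎

### A.3 Concentration Bounds for the Optimistic Rewards

Write $f(R)=R+(M(1+R))^{1/4}$ and $v_{t,a}=r_an_{t,a}$. Lemma 1 applies with $(R_{t,a},v_{t,a})$ in place of $(Q,H)$, counted from the start of the phase.

For $r_a>0$, let $\theta_a=\min\{1,\inf_tu_{t,a}/r_a\}$, where the infimum is over the main run. For $r_a=0$, let $\theta_a=1$.

**Lemma 5.** *If $M\ge1$, then $\mathbb E[1-\theta_a]\lesssim M^{-1/2}$.*

*Proof.* Dropping subscripts, we must bound $\mathbb E\sup_t(v-f(R))^+/v$. Only steps with $v>M^{1/4}\ge1$ matter.

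If such a step has $R<v/2$, then $\frac34v-R>M^{1/4}/4$. By Lemma 1(2), this happens with probability at most $\exp(-M^{1/4}/8)\lesssim M^{-1/2}$. The supremum is at most $1$ on this event.

For the other steps, take $x=2^k$ with $k\ge1$ and $v\in(x/2,x]$. Then $f(R)\ge R+(Mx/4)^{1/4}$. By Lemma 1(3), the steps in this block contribute at most

$$\frac2x\int_{(Mx/4)^{1/4}}^\infty e^{-h^2/(2x)}\,dh\le\sqrt{\frac{2\pi}{x}}\exp\Big(-\frac14\sqrt{\frac Mx}\Big).$$

With $s=\sqrt{M/x}$, the right side is $\sqrt{2\pi/M}\,se^{-s/4}$. The sum of $se^{-s/4}$ over a geometric sequence with ratio $\sqrt2$ is bounded by an absolute constant. ∎

**Lemma 6.** *If $1\le M\le V/K$, then $\mathbb E\sup_t(U_t-G_t)^+\lesssim\sqrt{KV}$.*

*Proof.* By Lemma 1(5) and (2), replacing $G_t$ by $\sum_{s\le t}\sum_aq_{s,a}r_a$ costs at most $2\sqrt{2V}$. It remains to bound

$$\mathbb E\sum_{t,a}\omega_{t,a}\big(f(R_{t,a})-v_{t,a}\big)^+,\qquad\text{where }\omega_{t,a}=q_{t,a}/n_{t,a}.$$

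Subadditivity of the fourth root and the inequality $(Mh)^{1/4}\le M^{1/3}+h$ give

$$(f(R)-v)^+\le2M^{1/3}+(Mv)^{1/4}+2(R-v)^+.\tag{4}$$

After the warm-up, $n_{t,a}\ge1$. Hence $n_{t+1,a}\le2n_{t,a}$ and $\omega_{t,a}\le2\int_{n_{t,a}}^{n_{t+1,a}}dn/n$.

By Lemma 4, the first term of (4) contributes at most

$$4KM^{1/3}\,\mathbb E\Gamma_J\lesssim K\sqrt M\le\sqrt{KV}.$$

By concavity and (2), the second contributes at most

$$8M^{1/4}\,\mathbb E\sum_a(r_a\bar n_a)^{1/4}\le8K(2MV/K)^{1/4}\lesssim\sqrt{KV}.$$

The third term vanishes for arms with $r_a=0$. For the other arms, put $\delta=\sqrt{K/V}\le1$ and use

$$(R-v)^+\le\delta v+(R-v-\delta v)^+.$$

The sum of $\omega_{t,a}\delta v_{t,a}$ has mean at most $2\delta V=2\sqrt{KV}$.

For the remainder, fix an arm and $x=2^k$ with $k\in\mathbb Z$. Consider the steps with $v_{t,a}\in(x/2,x]$. Their exposures exceed $x/(2r_a)$, and their probabilities $q_{t,a}$ sum to at most $3x/(2r_a)$. So their weights $\omega_{t,a}$ sum to at most $3$. Lemma 1(5), and Lemma 1(4) with $\theta=\delta/4$, give

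$$\mathbb E\sup_{t:\,v_{t,a}\le x}\big(R_{t,a}-v_{t,a}-\delta x/2\big)^+\le\min\Big\{2\sqrt x,\ \frac4\delta e^{-\delta^2x/16}\Big\}.$$

Use the first bound for $x\le\delta^{-2}$ and the second otherwise. The sum over $k$ is $O(1/\delta)$, and the sum over arms is $O(\sqrt{KV})$. ∎

### A.4 Analysis of the Charges

**Lemma 7.** *Throughout a main run, the active arms have total weight $\sum p_{t,a}\ge1-K/B$. Moreover, for all $a$ and $t$,*

$$S_t\le\hat L_{t,a}+30\sqrt{KB}.$$

*Proof.* Let $\nu_t=\xi_t-\xi_{t+1}\ge0$, $N_t=\sum_{s\le t}\nu_s$ and $\Phi_t=\sum_a1/D_{t,a}$. Then $0<\Phi_t\le\sqrt K=\Phi_1$ and

$$D_{t+1,a}=\sqrt K+\eta\hat L_{t,a}-N_t.\tag{5}$$

The tangent inequalities for the convex function $1/D$, at $D_{t+1,a}$ and at $D_{t,a}$, give

$$\eta\langle p_{t+1},\hat\ell_t\rangle\le\nu_t+\Phi_t-\Phi_{t+1}\le\eta\langle p_t,\hat\ell_t\rangle\le\eta y_t.\tag{6}$$

Summing and using Lemma 2 gives $N_t\le\eta S_t\le2\sqrt B$. By (5), an inactive arm has $D_{t+1,a}\ge\sqrt B$, so its weight is at most $1/B$. This proves the first claim, and shows inductively that Step 3 is well defined.

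The left inequality of (6), together with $D_{t+1,a}>0$ in (5), gives

$$\sum_{s\le t}\langle p_{s+1},\hat\ell_s\rangle\le\hat L_{t,a}+2\sqrt{KB}.\tag{7}$$

Since inactive arms are not pulled, $\hat L_{t,a}\le3B+1/\gamma$. Therefore

$$D_{t,a}\le4\sqrt B,\qquad \gamma\sum_a\hat L_{t,a}\le4\sqrt{KB}.\tag{8}$$

Let $e_s=\eta\hat\ell_{s,A_s}/D_{s,A_s}$, which is at most $\eta/(2\sqrt\gamma)\le1$. We have $p_{s+1,A_s}\ge p_{s,A_s}(1+e_s)^{-2}$, and hence $\langle p_s-p_{s+1},\hat\ell_s\rangle\le2e_s$. Furthermore,

$$\frac{e_s}2\le\log(1+e_s)=\sum_a\log\frac{D_{s+1,a}+\nu_s}{D_{s,a}}\le\sum_a\log\frac{D_{s+1,a}}{D_{s,a}}+\nu_s\sqrt K.$$

The right side sums to at most $K\log(4\sqrt{B/K})+2\sqrt{KB}\le6\sqrt{KB}$. Thus

$$\sum_{s\le t}\langle p_s-p_{s+1},\hat\ell_s\rangle\le24\sqrt{KB}.\tag{9}$$

Finally, $S_t=\sum_{s\le t}\langle p_s,\hat\ell_s\rangle+\gamma\sum_a\hat L_{t,a}$. Adding (7), (8) and (9) proves the second claim. ∎

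**Lemma 8.** *There is an absolute constant $C_0\ge2$ such that every phase with $b\ge\rho$ satisfies*

$$\mathbb E\sup_t(S_t-\rho G_t)^+\le C_0\sqrt{KBb}.$$

*Proof.* If $M<1$, then $S_t\le B+1\le2\sqrt{KBb}$. So assume $M\ge1$. Since $b\ge\rho$, we also have $M\le V/K$.

For $y\in[0,1]$ and $p>0$, the inequality $x/(1+x)\le\log(1+x)$ gives $\exp(\gamma y/(p+\gamma))\le1+\gamma y/p$. Hence

$$\mathbb E\big[e^{\gamma\hat\ell_{t,a}}\mid\text{past}\big]\le1+\gamma\,\frac{q_{t,a}\ell_{t,a}}{p_{t,a}}\le\exp\Big(\frac{\gamma\,\ell_{t,a}}{u_{t,a}Z_t}\Big).$$

By Ville's inequality, the variable

$$E_a=\sup_{t\ge0}\Big(\hat L_{t,a}-\sum_{s\le t}\frac{\ell_{s,a}}{u_{s,a}Z_s}\Big)\ge0$$

has mean at most $1/\gamma=\sqrt{KB}$.

Let $x^*$ solve the LP, and let $\pi_a=x_a^*r_a/V$, which is a fixed probability vector. At every step,

$$\sum_a\pi_a\theta_a\frac{\ell_{s,a}}{u_{s,a}}\le\frac1V\sum_ax_a^*\ell_{s,a}\le\rho.$$

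Lemma 7 holds on every sample path, so we may multiply it by the random weights $\pi_a\theta_a$ and sum:

$$S_t\sum_a\pi_a\theta_a\le\rho\sum_{s\le t}\frac1{Z_s}+\sum_a\pi_aE_a+30\sqrt{KB}.$$

The first claim of Lemma 7 gives $U_t\ge(1-K/B)\sum_{s\le t}1/Z_s$. Multiply the last display by $1-K/B$ and use $S_t\le B+1$ to get

$$S_t-\rho U_t\le(B+1)\Big(\frac KB+\sum_a\pi_a(1-\theta_a)\Big)+\sum_a\pi_aE_a+30\sqrt{KB}.$$

The right side is nonnegative and does not depend on $t$. By Lemma 5, its mean is $\lesssim B/\sqrt M+\sqrt{KB}\lesssim\sqrt{KBb}$. By Lemma 6, the term $\rho(U_t-G_t)$ adds $\lesssim\rho\sqrt{KV}=\sqrt{KB\rho}\le\sqrt{KBb}$. ∎

## B Proof of Theorem 1

By (2), $\mathrm{OPT}-V\le V/B\le\mathcal R$. It is therefore enough to bound $V-\mathbb E[\mathrm{REW}]$, which is at most $V$. If $V<K$ or $B<4K$, then $V\le2\mathcal R$ and we are done. Assume otherwise.

Take $\alpha=4C_0$. Let $b^*$ be the least power of two that is at least $\max\{1,\rho\}$. We bound the charge minus $\rho$ times the reward in each part of each phase.

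- The warm-up contributes at most $\sum_iK(b_i+1)\le2Kb+JK$.
- If $b<b^*$, then $b<\rho$. By Step 5, the main run contributes at most $\alpha\sqrt{KBb}+1$.
- If $b\ge b^*$, the main run contributes at most $C_0\sqrt{KBb}$ in conditional expectation, by Lemma 8.

In the last case, $S_t-bG_t\le S_t-\rho G_t$. By Markov's inequality, Step 5 ends the phase with conditional probability at most $1/4$. So a phase with $b\ge b^*$ is reached with probability at most $(b^*/b)^2$. Summing over phases gives

$$\mathbb E\sum_{t\le\tau}(y_t-\rho X_t)\lesssim Kb^*+JK(1+\log b^*)+\sqrt{KBb^*}\lesssim\big(1+J\sqrt{K/B}\big)\sqrt{KBb^*}.$$

The last step uses $b^*\le2B/K$ and $1+\log b^*\le2\sqrt{b^*}$.

Now apply the lower bound of Lemma 2, divide by $\rho$, and discard the last pull:

$$V-\mathbb E[\mathrm{REW}]\lesssim1+V\sqrt{\frac{\log(2d)}B}+\big(1+J\sqrt{K/B}\big)\frac VB\sqrt{KBb^*}.$$

Since $b^*\le2\max\{1,B/V\}$, we have $\frac VB\sqrt{KBb^*}\lesssim V\sqrt{K/B}+\sqrt{KV}$. Together with $1\le\sqrt{KV}$ and the trivial bound $V$, this proves the theorem. ∎

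## C Proof of Theorem 2

We extend an algorithm arbitrarily beyond $\tau$, so that its first $n$ pulls are always defined. Resources that are not mentioned have zero consumption. Each instance has a best arm, and $N$ denotes the number of pulls of other arms up to and including time $\tau$.

The first two constructions give the terms known from Badanidiyuru et al. [2018]. We include them to cover all parameter values.

**Lemma 9.** *Suppose that under $P_a$, arm $a$ has law $Q'$ and every other arm has law $Q$. Assume $n\,\mathrm{KL}(Q,Q')\le K/100$. Then for some $a$, with $P_a$-probability at least $1/4$, at least $n/4$ of the first $n$ pulls avoid $a$.*

*Proof.* Let $P_0$ give every arm the law $Q$. Choose an arm $a$ with at most $n/K\le n/2$ expected pulls under $P_0$. By Markov's inequality, the event has $P_0$-probability at least $1/3$. By the chain rule and Pinsker's inequality, its probability changes by at most $\sqrt{1/200}<1/12$ under $P_a$. ∎

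### C.1 Unknown Rewards

Let $n=\lceil\max\{2V,B\}\rceil$, $r=V/(2n)$ and $\varepsilon=\min\{1,\sqrt{K/V}/10\}$. Every pull consumes $B/n$ of one resource. Rewards are Bernoulli, with mean $r(1+\varepsilon)$ for the best arm and $r$ for the others.

The LP value is at most $V$, and $n\,\mathrm{KL}\le2nr\varepsilon^2\le K/100$. By Lemma 9, some choice of the best arm gives regret at least

$$r\varepsilon n/16\gtrsim\min\{V,\sqrt{KV}\}.$$

### C.2 Unknown Consumption

In this construction and the next, let $c=\min\{1/3,B/V\}$ and $B'=\lfloor B\rfloor+1$. Every pull has reward $r=cV/B\le1$. Consumptions are Bernoulli with means at least $c$, so the LP value is at most $V$. The process stops when some total reaches $B'$, and $\mathrm{REW}=r(\tau-1)$.

Use one resource, and let $\varepsilon=\min\{1,\sqrt{K/B'}/10\}$. The best arm has mean consumption $c$, and the others have $c(1+\varepsilon)$. Wald's identity gives $c\,\mathbb E\tau+c\varepsilon\,\mathbb EN=B'$ for every policy. Hence the regret is $r\varepsilon\,\mathbb EN$.

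Take $n=\lceil B'/(16c)\rceil$. Then $cn\le B'/2$ and $n\,\mathrm{KL}\le\frac32cn\varepsilon^2\le K/100$. Markov's inequality gives $\Pr(\tau<n)\le2c(n-1)/B'\le1/8$. By Lemma 9, $\mathbb EN\ge n/32$ for some choice of the best arm. The regret is then

$$\gtrsim V\min\{1,\sqrt{K/B}\}.$$

### C.3 A Hidden Bottleneck

It remains to obtain regret $\gtrsim V\min\{1,\sqrt{(\log d)/B}\}$. Let $d'=\min\{d,\lfloor e^{B'/16}\rfloor\}$. If $\log d'<2048$, then $d$ or $B$ is bounded by an absolute constant, and Appendix C.2 suffices. Otherwise put $\varepsilon=4\sqrt{(\log d')/B'}\le1$.

Instance $(a,j)$ uses $d'$ resources with independent Bernoulli consumptions. Resource $j$ has mean $c(1+\varepsilon)$ under arm $a$ and $c(1+2\varepsilon)$ under the other arms. Every other resource has mean $c$ under all arms.

**The informed policy.** Always pull $a$, and let $\tau^*$ be the stopping time. Write $L_k$ for the running consumption of resource $k$. Let $\Delta=B'-L_j$, evaluated at time $\tau^*$.

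Put $\beta=\varepsilon/4$ and $\beta'=\beta(1+\varepsilon/4)$. Then

$$e^{\beta'}-1\le\beta'(1+\beta')\le\beta(1+3\varepsilon/4)\le(1+\varepsilon)(1-e^{-\beta}).$$

So $\exp(\beta'L_k-\beta L_j)$ is a supermartingale for each $k\ne j$. If $\Delta>0$, some $k\neq j$ has reached $B'$, and its supermartingale equals $d'e^{\beta\Delta}$. Summing over $k$ gives $\mathbb E[e^{\beta\Delta}\mathbf 1\{\Delta>0\}]\le1$, and hence $\mathbb E\Delta\le4/\varepsilon$. By Wald's identity,

$$c(1+\varepsilon)\,\mathbb E\tau^*\ge B'-4/\varepsilon.\tag{10}$$

**The learner.** Let $n=\lfloor B'/(256c)\rfloor$, and let $P_0$ be the law under which all consumption means equal $c$. Under $P_0$, a Chernoff bound gives

$$\Pr(\tau\le n)\le d'e^{2cn-B'}\le e^{-B'/2}.$$

For some $a\in\{1,2\}$, with $P_0$-probability at least $1/2$, arm $a$ receives at most half of the first $n$ pulls. Fix this $a$.

Let $W_j$ be the likelihood ratio of instance $(a,j)$ with respect to $P_0$ over the first $n$ pulls. Given the past and the pulled arm, the resources are independent. Hence $\mathbb E_0[W_jW_k]=1$ for $j\ne k$. Also,

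$$\mathbb E_0[W_j^2]\le\Big(1+\frac{4c\varepsilon^2}{1-c}\Big)^n\le e^{8c\varepsilon^2n}\le\sqrt{d'}.$$

The uniform mixture over $j$ therefore has $\chi^2$-divergence at most $d'^{-1/2}$ from $P_0$, and total variation distance at most $d'^{-1/4}$. So for some $j$, we have $N\ge n/2$ with probability at least $1/4$. On that instance,

$$\mathbb EN\ge n/8\ge B'/(4096c).$$

Wald's identity for resource $j$ now gives

$$c(1+\varepsilon)\,\mathbb E\tau\le B'-c\varepsilon\,\mathbb EN\le B'-\frac{\log d'}{256\,\varepsilon}.\tag{11}$$

By (10) and (11), the regret is at least

$$\frac{r}{c(1+\varepsilon)\varepsilon}\Big(\frac{\log d'}{256}-4\Big)\gtrsim V\sqrt{\frac{\log d'}B}\gtrsim V\min\Big\{1,\sqrt{\frac{\log d}B}\Big\}.$$

The largest of the bounds in C.1, C.2 and C.3 is $\gtrsim\mathcal R$. ∎

## D Proof of Corollary 2

Run Fair-INF on the prices $\{1/K,2/K,\dots,1\}$ with $K=\lceil B^{1/3}\rceil+1$. Here $d=2$, $J=2$ and $V\le B$. Theorem 1 gives $V-\mathbb E[\mathrm{REW}]\lesssim\sqrt{KB}$.

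Let $s(p)$ be the probability of a sale at price $p$. For any policy with unrestricted prices, let the measure $\sigma$ record its expected offers while stock remains. Its total mass is at most $T$, it satisfies $\int s\,d\sigma\le B$, and the expected revenue is $\int p\,s(p)\,d\sigma$.

Discard prices below $1/K$ and prices with $s(p)=0$. Round each remaining price $p$ down to a grid point $p'$, and multiply its mass by $s(p)/s(p')\le1$. The result is feasible for the grid LP and loses at most $1/K$ per sale. Hence the policy earns at most $V+B/K$. The regret is $O(\sqrt{KB}+B/K)=O(B^{2/3})$. ∎
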